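# Stability of good normalized cuts from a midpoint identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Meilă, Shortreed and Xu showed that two K-way clusterings of a weighted undirected graph are close if their normalized cuts exceed the spectral lower bound by an amount that is small relative to the eigengap. We prove their theorem with one matrix identity and one sum. The method is to apply the usual proof of the lower bound to the midpoint of the two clusterings, where it leaves a surplus proportional to their distance. When the eigengap is positive, this gives the theorem with the constant 4/K in place of 3. For each K ≥ 2, no smaller constant is possible.

## 1 Introduction

The normalized cut of a clustering cannot fall below a bound computed from the eigenvalues of the graph. The excess over this bound is called the *gap*. The stability theorem of [Meilă, Shortreed and Xu, 2005, Theorem 1] says that two K-way clusterings with gap at most ε, where ε is below the eigengap $\Delta_K$, are within distance $3\varepsilon/\Delta_K$ of each other. A small gap can therefore certify that a clustering is near the optimal one. The theorem is also the reason those authors use the eigengap as a regularizer when learning similarities.

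The spectral proofs we know have two stages. They first place each good clustering near the principal eigenspace, and then show that two subspaces near a third are near each other. Here the two clusterings are averaged at the outset. The calculation which shows that gaps are nonnegative then proves the whole theorem, and no second stage is needed.

Section 2 fixes the notation, Section 3 states the results, and Section 4 compares the argument with earlier ones. The proofs follow the references. The only outside result used in the proof of the theorem is that a real symmetric matrix has an orthonormal eigenbasis.

## 2 Normalized cuts – notation and background

Let $S$ be a symmetric matrix of nonnegative similarities on $V=\{1,\dots,n\}$, with degrees $D_i=\sum_j S_{ij}>0$, and let $D=\operatorname{diag}(D_1,\dots,D_n)$. The random walk matrix $P=D^{-1}S$ is similar to the symmetric matrix $L=D^{-1/2}SD^{-1/2}$. Denote their common eigenvalues by $\lambda_1\ge\dots\ge\lambda_n$. For $1\le K<n$, the *eigengap* is $\Delta_K=\lambda_K-\lambda_{K+1}$.

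A *K-way clustering* $\mathcal C=\{C_1,\dots,C_K\}$ is a partition of $V$ into $K$ nonempty sets. With $\operatorname{Vol}C=\sum_{i\in C}D_i$, its multiway normalized cut and its gap are

$$
\operatorname{MNCut}(\mathcal C)=\sum_{k=1}^K\frac{\sum_{i\in C_k,\,j\notin C_k}S_{ij}}{\operatorname{Vol}C_k},
\qquad
\operatorname{gap}(\mathcal C)=\operatorname{MNCut}(\mathcal C)-K+\sum_{i\le K}\lambda_i .
$$

The distance between two K-way clusterings is

$$
d(\mathcal C,\mathcal C')=1-\frac1K\sum_{k,l=1}^K\frac{\operatorname{Vol}(C_k\cap C'_l)^2}{\operatorname{Vol}C_k\,\operatorname{Vol}C'_l}.
$$

These quantities have standard matrix forms [Yu and Shi, 2003; Bach and Jordan, 2004], which we now derive. The vectors $y_k=D^{1/2}\mathbf 1_{C_k}/\sqrt{\operatorname{Vol}C_k}$ are orthonormal. Hence $X=\sum_k y_ky_k^T$ is symmetric, with $X^2=X$ and $\operatorname{tr}X=K$. Define $y'_l$ and $X'$ from $\mathcal C'$ in the same way. Then

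$$
y_k^TLy_k=1-\frac{\sum_{i\in C_k,\,j\notin C_k}S_{ij}}{\operatorname{Vol}C_k},
\qquad
(y_k^Ty'_l)^2=\frac{\operatorname{Vol}(C_k\cap C'_l)^2}{\operatorname{Vol}C_k\,\operatorname{Vol}C'_l}.
$$

Summing over the clusters gives

$$
\operatorname{gap}(\mathcal C)=\sum_{i\le K}\lambda_i-\operatorname{tr}LX,
\qquad
K\,d(\mathcal C,\mathcal C')=K-\operatorname{tr}XX'. \tag{1}
$$

## 3 The stability theorem

**Theorem 1** *Let $S$ be symmetric and nonnegative with positive degrees, and let $1\le K<n$. Any two K-way clusterings satisfy*

$$
\frac{\operatorname{gap}(\mathcal C)+\operatorname{gap}(\mathcal C')}{2}\;\ge\;\frac{K\Delta_K}{4}\,d(\mathcal C,\mathcal C'). \tag{2}
$$

*In particular, if $\Delta_K>0$ and both gaps are at most $\varepsilon$, then*

$$
d(\mathcal C,\mathcal C')\le\frac4K\cdot\frac{\varepsilon}{\Delta_K}. \tag{3}
$$

For $K\ge2$ we have $4/K\le2$, and for $K=1$ the distance is zero. So Theorem 1 gives the original bound $3\varepsilon/\Delta_K$, with strict inequality when $\varepsilon>0$ and without assuming $\varepsilon<\Delta_K$. (We quote the original statement from memory. Its constant can be checked against Tables 2 and 7 of that paper, where a gap of $3.67\cdot10^{-5}$ and an eigengap of $8.34\cdot10^{-5}$ give the bound 1.32.)

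The idea is as follows. The gap is nonnegative because, in an eigenbasis of $L$, the diagonal entries of $X$ lie in $[0,1]$ and sum to $K$. The diagonal entries of the midpoint $(X+X')/2$ lie in $[0,1]$ *with a margin at both ends*, and the margins add up to $K\,d(\mathcal C,\mathcal C')/2$. Each unit of margin contributes at least $\Delta_K/2$ to the average gap.

A minimizer of MNCut also minimizes the gap. Taking it as $\mathcal C'$ gives the usual certificate.

**Corollary 2** *In the setting of Theorem 1, suppose that $\Delta_K>0$ and that $\mathcal C^*$ minimizes MNCut among K-way clusterings. Then every K-way clustering $\mathcal C$ satisfies $d(\mathcal C,\mathcal C^*)\le4\operatorname{gap}(\mathcal C)/(K\Delta_K)$.*

The next statement is not needed for Theorem 1. It shows that the short argument loses nothing in the constant.

**Proposition 3** *For each $K\ge2$, the factor $4/K$ in (3) cannot be replaced by a smaller one valid for all graphs, even under the restriction $0<\varepsilon<\Delta_K$.*

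## 4 Discussion and conclusions

The proof in [Meilă, Shortreed and Xu, 2005] passes through three lemmas. It splits each indicator matrix into a principal block and a residual block, and bounds the residual. It then controls the principal blocks by a singular value decomposition, estimates their product, and recombines the pieces. Comparison with the principal eigenspace is also the basis of [Meilă, 2006] and [Meilă, 2019], which cover K-means as well. The sublevel set method [Meilă and Zhang, 2021] compares clusterings directly, but obtains its bound by solving a convex program for the given data.

The shortest alternative we know can be assembled from the curvature lemma of [Vu and Lei, 2013, Lemma 4.2]. Written out, it has three steps:

1. Bound the gap from below using the diagonal entries of $X$ in the eigenbasis.
2. Introduce the projection $E$ on the top $K$ eigenvectors, and convert that bound into $\|X-E\|_F^2\le2\operatorname{gap}(\mathcal C)/\Delta_K$.
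3. Combine the bounds for $X$ and $X'$ by the triangle inequality.

This route also gives $4/K$, so we do not claim that upper bound as new. Our proof performs a version of step 1 once, on the midpoint, and stops there. It can stop because identity (4) below, which supplies the bounds on diagonal entries needed in step 1, already contains the distance. The saving over this route is modest in length, while the saving over the original proof is substantial.

The ingredients are classical. The spectral lower bound is an instance of the maximum principle of [Fan, 1949]. Its extension to averages of projections appears in [Overton and Womersley, 1992], and the curvature lemma was extended to such averages in [Vu et al., 2013]. Identity (4) is the parallelogram law for two projections. In the form $(X-X')^2+(I-X-X')^2=I$ it is well known in the theory of pairs of subspaces [Davis, 1958; Avron, Seiler and Simon, 1994]. Measuring eigenvalues from a level inside the eigengap is a familiar device in mathematical physics, where that level is the Fermi energy. The contribution of this note is to combine these into a one-stage proof of the stability theorem. We have not seen that combination elsewhere.

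## References

[Avron, Seiler and Simon, 1994] Avron, J., Seiler, R. and Simon, B. The index of a pair of projections. *Journal of Functional Analysis*, 120:220–237.

[Bach and Jordan, 2004] Bach, F. R. and Jordan, M. I. Learning spectral clustering. In *Advances in Neural Information Processing Systems 16*.

[Davis, 1958] Davis, C. Separation of two linear subspaces. *Acta Scientiarum Mathematicarum (Szeged)*, 19:172–187.

[Fan, 1949] Fan, K. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proceedings of the National Academy of Sciences*, 35:652–655.

[Meilă, 2006] Meilă, M. The uniqueness of a good optimum for K-means. In *International Conference on Machine Learning*, pages 625–632.

[Meilă, 2019] Meilă, M. Good (K-means) clusterings are unique (up to small perturbations). *Journal of Multivariate Analysis*, 173.

[Meilă, Shortreed and Xu, 2005] Meilă, M., Shortreed, S. and Xu, L. Regularized spectral learning. In *Tenth International Workshop on Artificial Intelligence and Statistics*, PMLR R5:230–237.

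[Meilă and Zhang, 2021] Meilă, M. and Zhang, H. Distribution free optimality intervals for clustering. arXiv:2107.14442.

[Overton and Womersley, 1992] Overton, M. L. and Womersley, R. S. On the sum of the largest eigenvalues of a symmetric matrix. *SIAM Journal on Matrix Analysis and Applications*, 13:41–45.

[Vu et al., 2013] Vu, V. Q., Cho, J., Lei, J. and Rohe, K. Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. In *Advances in Neural Information Processing Systems 26*.

[Vu and Lei, 2013] Vu, V. Q. and Lei, J. Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics*, 41:2905–2947.

[Yu and Shi, 2003] Yu, S. X. and Shi, J. Multiclass spectral clustering. In *International Conference on Computer Vision*.

## Proofs

### Proof of Theorem 1

Let $H=\frac12(X+X')$ and $R=\frac14(X-X')^2$. Since $X^2=X$ and $X'^2=X'$, expanding gives $R=H-H^2$, which we write in two ways:

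$$
H=R+H^2,\qquad I-H=R+(I-H)^2. \tag{4}
$$

Work in an orthonormal basis in which $L=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and let $h_i$ and $r_i$ be the diagonal entries of $H$ and $R$. The square of a symmetric matrix has a nonnegative diagonal. So $r_i\ge0$, and by (4) both $h_i$ and $1-h_i$ are at least $r_i$.

By (1), the average gap is $\sum_{i\le K}\lambda_i-\sum_i\lambda_ih_i$. Because $\sum_ih_i=K$, this is unchanged when $c=\frac12(\lambda_K+\lambda_{K+1})$ is subtracted from every $\lambda_i$. Hence

$$
\frac{\operatorname{gap}(\mathcal C)+\operatorname{gap}(\mathcal C')}{2}
=\sum_{i\le K}\underbrace{(\lambda_i-c)}_{\ge\Delta_K/2}\,\underbrace{(1-h_i)}_{\ge r_i}
+\sum_{i>K}\underbrace{(c-\lambda_i)}_{\ge\Delta_K/2}\,\underbrace{h_i}_{\ge r_i}
\;\ge\;\frac{\Delta_K}{2}\operatorname{tr}R .
$$

Finally, $\operatorname{tr}R=\frac12(K-\operatorname{tr}XX')=\frac K2\,d(\mathcal C,\mathcal C')$ by (1). This proves (2), and (3) follows. ∎

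### Proof of Proposition 3

Fix $0<t<1/K$. Take as nodes the pairs $(a,b)\in\{1,\dots,K\}^2$, and prescribe the degrees

$$
D_{(a,b)}=\frac{1-t}{K}\,\mathbf 1_{a=b}+\frac{t}{K^2}.
$$

Let $\mathcal C$ group the nodes by $a$, and let $\mathcal C'$ group them by $b$. These choices determine $X$, $X'$ and $H=\frac12(X+X')$. The vector $u=D^{1/2}\mathbf 1$ has unit length and positive entries, and $Hu=u$.

Every cluster has volume $1/K$, so the matrix $A=(y_a^Ty'_b)$ equals $(1-t)I+\frac tK\mathbf 1\mathbf 1^T$. Its eigenvalues are $1$, once, and $1-t$, with multiplicity $K-1$. Since $\operatorname{tr}XX'=\operatorname{tr}A^2$, equation (1) gives

$$
d(\mathcal C,\mathcal C')=\frac{(K-1)\,t\,(2-t)}{K}.
$$

Let $Z$ have columns $y_1,\dots,y_K,y'_1,\dots,y'_K$. Then $H=\frac12ZZ^T$ has the same nonzero eigenvalues as

$$
\frac12Z^TZ=\frac12\begin{pmatrix}I&A\\A&I\end{pmatrix}.
$$

They are $1$, once, and $1-t/2$ and $t/2$, each with multiplicity $K-1$. Let $F$ be the orthogonal projection on the top $K$ eigenvectors of $H$. Then $Fu=u$ and $\operatorname{tr}FH=K-(K-1)t/2$.

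Choose $\eta\in(0,1)$ so small that $L=(1-\eta)uu^T+\eta F$ has positive entries, and put $S=D^{1/2}LD^{1/2}$. Since $Lu=u$, the matrix $S$ has the prescribed degrees. The eigenvalues of $L$ are $1$, then $\eta$ with multiplicity $K-1$, then zeros. Thus $\Delta_K=\eta$.

The map $(a,b)\mapsto(b,a)$ exchanges the two clusterings. It preserves $D$ and $H$, and therefore $S$, so the two gaps are equal. By (1), their common value is

$$
\varepsilon=1+(K-1)\eta-\operatorname{tr}LH=\frac{\eta\,(K-1)\,t}{2}.
$$

Hence $0<\varepsilon<\Delta_K$, and

$$
d(\mathcal C,\mathcal C')=\Bigl(1-\frac t2\Bigr)\,\frac4K\cdot\frac{\varepsilon}{\Delta_K}.
$$

Letting $t\to0$ proves the claim. ∎
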